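# Design of Neyman–Pearson Classifiers Without Sample Splitting in High-Dimensional Settings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Neyman–Pearson classifier must keep its type I error below a level $\alpha$ with probability $1-\delta$ over the training data. The usual construction holds out part of the prioritized class to set a threshold. The known construction that avoids this split is limited to linear discriminant analysis (LDA) with Gaussian classes, a common covariance and fewer features than samples. Quadratic discriminant analysis (QDA) and the case of more features than samples were left open. In this paper, we settle both cases with one calibration rule, which also applies to ridge logistic regression and, after an arbitrarily small randomization, to non-Gaussian data. The score is trained on all observations, and the probability that the type I error exceeds $\alpha$ converges exactly to $\delta$. The rule rests on a central limit theorem for leave-one-out averages when each of the $n$ observations has an influence of order $n^{-1/2}$. At this scale a bias and an additional variance appear, and we estimate both from the training data.

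## I. Introduction

In applications such as medical screening, one of the two classification errors is much more costly than the other. The Neyman–Pearson (NP) paradigm [1] treats this error, called the type I error, as a constraint. Since the type I error of a trained classifier is random, the constraint is required to hold with probability $1-\delta$. The umbrella algorithm of Tong, Feng and Li [2] achieves this for any score by holding out $m$ observations of the prioritized class and thresholding at an order statistic of their scores. The high-dimensional methods of [3], [4] also split this class. Splitting has two costs: the score loses $m$ training points, and the type I error is kept about $m^{-1/2}$ below its allowed level. Both matter, because the prioritized class is often the scarce one.

Wang, Xia, Bao and Tong [5] gave the first non-splitting NP classifier, with a guarantee that holds asymptotically. They use a central limit theorem for quadratic forms in the inverse sample covariance matrix. It requires Gaussian classes with a common covariance and a dimension smaller than the sample size. They name the QDA model, and dimensions exceeding the sample size, as directions for future work. To our knowledge, both have remained open.

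Related results are not precise enough for this purpose. For regularized QDA, consistent estimators of the error rates are given in [6], [7], but $\delta$ is governed by fluctuations of order $n^{-1/2}$. For stable algorithms, [8]–[10] bound the error of leave-one-out estimates without identifying its distribution. The central limit theorems for cross-validation in [11], [12] assume that one training point changes the loss by $o(n^{-1/2})$. This typically fails when the dimension is proportional to $n$, where the usual cross-validation intervals are known to undercover [13].

In this work, we determine the distribution of a leave-one-out average when the influence of each point is of order $n^{-1/2}$. We turn this result into a non-splitting counterpart of the umbrella algorithm, which uses only leave-one-out and leave-two-out scores. We verify its assumptions for regularized QDA, regularized LDA and ridge logistic regression. The dimension may be any fixed multiple of $n$, and neither sparsity nor a model for the second class is needed.

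Section II states the problem and explains the two obstacles. Section III presents the limit theorem and the classifier. Section IV treats the three scores, and Section V concludes. Proofs are in the appendices.

*Notations.* The Euclidean and spectral norms are written $\|\cdot\|$, and the Frobenius norm $\|\cdot\|_F$. The standard normal density and distribution function are $\phi$ and $\Phi$, and $z_a=\Phi^{-1}(1-a)$. Positive constants $c,C$ do not depend on $n$ and may change between occurrences. We write $X\prec a$, or $X=O_\prec(a)$, if $\|X\|_{L^q}\le C_{q,\epsilon}n^\epsilon a$ for all $q\ge1$ and $\epsilon>0$. The symbol $\mathbb E_x$ integrates over $x$ only. For a kernel $k(x,y)$, $\|k\|_{\rm op}$ and $\|k\|_{\rm HS}$ are the operator and Hilbert–Schmidt norms of its integral operator on $L^2(P)$.

## II. Neyman–Pearson classification with a trained score

### A. Scores for binary classification

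Let $\mathcal T=\{x_1,\dots,x_n\}$ be independent observations from the law $P$ of class $\mathcal C_0$, which may depend on $n$. We condition on the independent sample $\mathcal U$ from class $\mathcal C_1$ and treat it as deterministic. A score $s(x;\mathcal D)$ is a measurable function of a test point $x$ and a class-$\mathcal C_0$ sample $\mathcal D$, symmetric in the elements of $\mathcal D$.

The classifier chooses $\mathcal C_1$ when $s(x;\mathcal T)>t$, so its type I error is
$$R(t)=\mathbb P_{x\sim P}\,[s(x;\mathcal T)>t\mid\mathcal T].$$
Fix $\alpha\in(0,1)$ and $\delta\in(0,1/2)$. We seek a threshold $\hat t$, computed from the same training data, such that
$$\mathbb P[R(\hat t)>\alpha]\to\delta. \tag{1}$$

We consider three scores on $\mathbb R^p$. Let $\hat\mu_0$ and $S=\sum_{y\in\mathcal D}(y-\hat\mu_0)(y-\hat\mu_0)^T$ be the mean and scatter matrix of $\mathcal D$. Let $\hat\mu_1,\hat\Sigma_1$ be the sample mean and covariance of $\mathcal U$, and fix $\gamma_0>0$ and $\gamma_1\ge0$. The normalization $n$ below is kept fixed when points are deleted from the sample.

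*R-QDA.* As in Bejaoui et al. [7], each class has its own regularization parameter and the bias is left free. With $H=(I+\gamma_0S/n)^{-1}$ and $H_1=(I+\gamma_1\hat\Sigma_1)^{-1}$,
$$s(x;\mathcal D)=\frac{(x-\hat\mu_0)^TH(x-\hat\mu_0)-(x-\hat\mu_1)^TH_1(x-\hat\mu_1)}{\sqrt n}.$$

*R-LDA.* With $H=(I+\gamma_1\hat\Sigma_1+\gamma_0S/n)^{-1}$,
$$s(x;\mathcal D)=(\hat\mu_1-\hat\mu_0)^TH(x-\hat\mu_0).$$

*Ridge logistic regression.* With $\ell(u)=\log(1+e^u)$, we take $s(x;\mathcal D)=x^T\theta_{\mathcal D}$, where $\theta_{\mathcal D}$ minimizes
$$L_{\mathcal D}(\theta)=\sum_{y\in\mathcal D}\ell(y^T\theta)+\sum_{u\in\mathcal U}\ell(-u^T\theta)+\frac{n}{2\gamma_0}\|\theta\|^2.$$

### B. Two obstacles to leave-one-out calibration

Let $\mathcal T_I$ be $\mathcal T$ with the indices in $I$ deleted, and put
$$S_i=s(x_i;\mathcal T_{\{i\}}),\qquad S_{ij}=s(x_i;\mathcal T_{\{i,j\}}).$$
It is tempting to treat $S_1,\dots,S_n$ as a held-out sample. The safety margin would then be of order $n^{-1/2}$, and two effects of that same order would be missed.

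The first is an offset. It was shown in [7] that unequal sample sizes shift the R-QDA score by an amount unrelated to the test point, and that the shift can be compensated using the training data. At the precision needed here, even the difference between $n-1$ and $n$ samples produces a relevant shift.

The second is dependence. The point $x_j$ moves $S_i$ by about $n^{-1/2}$, and $x_i$ moves $S_j$ by a correlated amount. The resulting covariances, of order $1/n$, contribute as much in total as the variances. Theorem 4 computes both effects for Gaussian R-QDA.

## III. Design of the non-splitting classifier

For a deterministic offset $b=b_n$, which need not be known, define the influence kernel
$$\eta_{\mathcal D}(x,y)=s(x;\mathcal D\cup\{y\})-s(x;\mathcal D)-b.$$
Below, $x,y,z$ and the elements of $\mathcal D$ are independent with law $P$. Assumptions 1–3 are required for one common $b$, whenever all the training samples involved have between $n-4$ and $n$ elements.

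**Assumption 1** (First-order influence). $\eta_{\mathcal D}(x,y)\prec n^{-1/2}$.

**Assumption 2** (Second-order influence). $\eta_{\mathcal D\cup\{z\}}(x,y)-\eta_{\mathcal D}(x,y)\prec n^{-1}$.

**Assumption 3** (Delocalization). $\|\eta_{\mathcal D}\|_{\rm op}\prec n^{-1}$.

**Assumption 4** (Smoothness). On an event $\Omega$ determined by $\mathcal T$, with $\mathbb P[\Omega]\to1$,
$$|\mathbb E_xe^{\mathrm i\omega s(x;\mathcal T)}|\le(1+\omega^2/n)^{-cn}\quad\text{for all }\omega,$$
and the conditional density $f$ of the score satisfies $f(t^\star)\ge c$, where $R(t^\star)=\alpha$.

Assumption 3 says that different training points move the score in nearly orthogonal directions. Operator-norm conditions play a similar role in the limit theorems of de Jong [14] and Chatterjee [15]. The point $t^\star$ is the oracle threshold for the score trained on all the data.

Call a deterministic $C^2$ function $g=g_n$ *admissible* if the supremum norms of $g,g',g''$ are $O_\prec(1)$. Define
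$$G(g)=\sqrt n\Big(\frac1n\sum_ig(S_i+b)-\mathbb E_xg(s(x;\mathcal T))\Big),\qquad \hat b=\frac{1}{n(n-1)}\sum_{i\ne j}(S_i-S_{ij}).$$
With $\eta_{ij}=S_i-S_{ij}-b$, define also
$$\widetilde W(g)=\frac1n\sum_{i\ne j}g'(S_i+b)\,g'(S_j+b)\,\eta_{ij}\eta_{ji},$$
and set $w(g)=\mathbb E\widetilde W(g)$ and $v(g)=\mathbb E\,\mathrm{Var}_x\,g(s(x;\mathcal T))$.

**Theorem 1.** *Under Assumptions 1–3, for every admissible $g$ and uniformly for bounded $u$,*
$$\mathbb Ee^{\mathrm iuG(g)}=e^{-u^2(v(g)+w(g))/2}+O_\prec(n^{-1/16}).$$
*Moreover, $\mathbb EG(g)^2=v(g)+w(g)+O_\prec(n^{-1/2})\prec1$, and*
$$\mathbb E|\widetilde W(g)-w(g)|\prec n^{-1/16},\qquad \mathbb E|\hat b-b|\prec n^{-5/8},\qquad \mathrm{Var}\big(\mathbb E_xg(s(x;\mathcal T))\big)\prec n^{-1}.$$
*The bounds depend on $g$ only through the three supremum norms.*

**Proof.** See Appendix A.

**Remark.** The term $v$ is the variance that a held-out sample would give. The term $w$ is a discrete analogue of the trace term in the second-order Stein formula [16]. Assumption 3 cannot be dropped. For uniform signs $x_i$ and $s(x;\mathcal D)=n^{-1/2}x\sum_{y\in\mathcal D}y$, Assumptions 1 and 2 hold with $b=0$. Yet $G(\sin)$ converges in law to the non-Gaussian variable $Z\sin Z-\cos Z$, where $Z\sim\mathcal N(0,1)$.

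To apply Theorem 1 to an indicator, we smooth it with a flat-top kernel [17]. Fix a function $\kappa$ whose Fourier transform is smooth, even, compactly supported, valued in $[0,1]$ and equal to $1$ on $[-1,1]$. Put
$$\psi(u)=\int_{-\infty}^{u\log n}\kappa(r)\,dr.$$
The smoothing is used only to choose the threshold.

---

**Algorithm 1: Non-splitting NP calibration**

**Input:** a score $s$, the training data, and the levels $\alpha,\delta$.

1. Compute $S_i$, $S_{ij}$ and $\hat b$, and put $\hat\eta_{ij}=S_i-S_{ij}-\hat b$.
2. Let $\hat R(t)=\frac1n\sum_i\psi(S_i+\hat b-t)$, and let $\hat t_0$ be the largest root of $\hat R(t)=\alpha$.
3. With $h_i=\psi'(S_i+\hat b-\hat t_0)$, compute
$$\hat w=\frac1n\sum_{i\ne j}h_ih_j\hat\eta_{ij}\hat\eta_{ji},\qquad\hat\sigma^2=\alpha(1-\alpha)+\max(\hat w,0).$$
4. Let $\hat t$ be the largest root of $\hat R(t)=\alpha-z_\delta\hat\sigma/\sqrt n$, or $+\infty$ if this level is not positive.

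**Output:** the classifier that chooses $\mathcal C_1$ when $s(x;\mathcal T)>\hat t$.

---

For R-QDA and R-LDA, step 1 needs only rank-one updates of one matrix inverse.

Let $\bar t$ be a deterministic solution of $\mathbb E\psi(s(x;\mathcal T)-\bar t)=\alpha$. Put $w_n=w(\psi(\cdot-\bar t))$ and $\sigma_n^2=\alpha(1-\alpha)+\max(w_n,0)$, so that $\sigma_n\prec1$.

**Theorem 2.** *Under Assumptions 1–4, Algorithm 1 satisfies*
$$\limsup_n\mathbb P[R(\hat t)>\alpha]\le\delta,\qquad\hat t-t^\star=O_p(\sigma_n/\sqrt n).$$
*If $\liminf_nw_n\ge0$, then (1) holds.*

**Proof.** See Appendix B.

In particular, if the score has a bounded density under $\mathcal C_1$, the type II error is within $O_p(\sigma_n/\sqrt n)$ of that of the oracle threshold.

## IV. Application to discriminant analysis and logistic regression

### A. Non-Gaussian data

**Assumption 5** (Data scaling). We have $p\le Cn$ and $c\le\gamma_0\le C$. The law $P$ has mean $\mu$ and covariance $\Sigma$, and for all $q\ge1$, vectors $a$ and matrices $A$,
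$$\|a^T(x-\mu)\|_{L^q}\le C_q\|a\|,\qquad\|(x-\mu)^TA(x-\mu)-\mathrm{Tr}\,\Sigma A\|_{L^q}\le C_q\|A\|_F.$$
In addition:

- for R-QDA, $\|\hat\mu_1-\mu\|^2\le Cn$;
- for R-LDA, $\|\hat\mu_1-\mu\|\le C$ and $\gamma_1\|\hat\Sigma_1\|\le C$;
- for logistic regression, $\|\mu\|\le C$, $|\mathcal U|\le Cn$ and $\|\sum_{u\in\mathcal U}uu^T\|\le Cn$.

The moment bounds hold for $x=\mu+\Sigma^{1/2}z$ when $\|\Sigma\|\le C$ and $z$ has independent standardized entries with bounded moments of every order. They also hold for any law with a bounded Poincaré constant. For a random $\mathcal U$, it suffices that its conditions hold with probability tending to one. For R-QDA and R-LDA, the sample $\mathcal U$ may be arbitrarily larger than $\mathcal T$.

Assumption 5 allows discrete data, whose scores have no density. To cover them, append an independent standard normal coordinate $x^\circ$ to each observation and use the *dithered* score $s(x;\mathcal D)+\varepsilon x^\circ$, for any fixed $\varepsilon>0$.

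**Theorem 3.** *Under Assumption 5, each of the three scores satisfies Assumptions 1–3, and $\liminf_nw(g)\ge0$ for every admissible $g$. The dithered scores have the same properties and satisfy Assumption 4. Hence Algorithm 1 achieves (1) for them.*

**Proof.** See Appendix C.

### B. Gaussian data

When $\mathcal C_0$ is Gaussian, no randomization is needed. The next theorem answers both questions of [5]. Define
$$\beta=\frac{\gamma_0}{1+\gamma_0\mathrm{Tr}[\Sigma H]/n},\qquad\tau=\frac1n\mathrm{Tr}[(\Sigma H)^2],\qquad V=\mathrm{Var}_x\,s(x;\mathcal T).$$

**Theorem 4.** *Suppose that Assumption 5 holds, $P$ is Gaussian, $\Sigma\succeq cI$ and $p\ge cn$. Then Algorithm 1 achieves (1) for each of the three scores without dithering. For R-QDA,*
$$\sqrt n\,b=-\beta\tau+o_p(1),\qquad w_n=\frac{2\beta^2\tau^2}{V}\,\phi(z_\alpha)^2+o_p(1), \tag{2}$$
*and both quantities are bounded away from zero and infinity in absolute value. Thus $\hat t-t^\star=O_p(n^{-1/2})$. If $\hat w$ is replaced by zero in Algorithm 1, then $\liminf_n\mathbb P[R(\hat t)>\alpha]>\delta$.*

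**Proof.** See Appendix D.

A splitting method based on order statistics obtains a margin of order $n^{-1/2}$ only by withholding a constant fraction of $\mathcal C_0$. Theorem 4 obtains it while withholding nothing.

## V. Conclusion

We have shown that a high-dimensional score can be trained and calibrated on the same observations, with an asymptotically exact probability of violating the type I error constraint. The calibration requires an offset and an interaction variance, both of which can be read from leave-two-out scores. This gives non-splitting NP classifiers for QDA and for dimensions above the sample size. Unlike the guarantee of [2], ours is asymptotic, and we have not optimized the rates or studied finite-sample accuracy. It also assumes that the regularization parameters are not tuned on the sample from $\mathcal C_0$.

## Appendix A. Proof of Theorem 1

### A. Basic estimates

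Write $\mathbb E_i=\mathbb E_{x_i}$ and $s_I(x)=s(x;\mathcal T_I)+|I|b$. Then $s_I(x)-s_{I\cup j}(x)=\eta_{\mathcal T_{I\cup j}}(x,x_j)$. For distinct $i,j\notin I$, define
$$a_I=\mathbb E_xg(s_I(x)),\qquad\xi_i^I=g(s_{I\cup i}(x_i))-a_{I\cup i},\qquad e_{ij}^I=\xi_i^I-\xi_i^{I\cup j}.$$
In this appendix, superscripts on $\xi,e,T,U,W$ denote deleted indices and are omitted when empty. Powers of these variables are written with parentheses or absolute values. By construction,
$$\mathbb E_i\xi_i^I=\mathbb E_ie_{ij}^I=0. \tag{3}$$

Let $K_J(x,y)$ be $g(s_J(x)+\eta_{\mathcal T_J}(x,y))-g(s_J(x))$, centered in $x$. Then $e^I_{ij}=K_{I\cup\{i,j\}}(x_i,x_j)$. Before centering, this kernel equals $g'(s_J(x))\eta_{\mathcal T_J}(x,y)+O_\prec(n^{-1})$. The remainder has Hilbert–Schmidt norm $O_\prec(n^{-1})$, and centering is a contraction. Assumptions 1 and 3 therefore give
$$e_{ij}^I\prec n^{-1/2},\qquad\|K_J\|_{\rm op}\prec n^{-1},\qquad\|a_I-a_{I\cup j}\|_{L^2}\prec n^{-1}. \tag{4}$$
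Next,
$$|g(u'+\eta')-g(u')-g(u+\eta)+g(u)|\le\|g'\|_\infty|\eta'-\eta|+\|g''\|_\infty|\eta||u'-u|,$$
so Assumptions 1 and 2 give, for $|I|\le1$,
$$e_{ij}^I-e_{ij}^{I\cup k}\prec n^{-1}. \tag{5}$$

The Efron–Stein inequality and (4) yield $\mathrm{Var}(a_\emptyset)\prec n^{-1}$, which is the last bound of the theorem. Applying this and (4) to both $g$ and $g^2$ gives
$$\mathbb E\big|\mathbb E_1|\xi_1|^2-v(g)\big|\prec n^{-1/2}. \tag{6}$$

Set
$$T^I=\frac1{\sqrt n}\sum_{i\notin I}\xi_i^I,\qquad U_i^I=\sum_{j\notin I\cup i}e_{ji}^I,\qquad W=\frac1n\sum_{i\ne j}e_{ij}e_{ji}.$$
By (4) and Taylor's formula, $\|e_{ij}-g'(S_i+b)\eta_{ij}\|_{L^2}\prec n^{-1}$. Hence
$$\|G(g)-T\|_{L^2}\prec n^{-1/2},\qquad\mathbb E|W-\widetilde W(g)|\prec n^{-1/2},\qquad W\prec1. \tag{7}$$
By (3), $\mathbb E\xi_1\xi_2=\mathbb Ee_{12}e_{21}$, so $\mathbb E|T|^2=\mathbb E|\xi_1|^2+\mathbb EW$. With (6) and (7), this proves the formula for $\mathbb EG(g)^2$.

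In the same way, for $j\ne k$ and $|I|\le1$,
$$\mathbb Ee^I_{ji}e^I_{ki}=\mathbb E(e^I_{ji}-e_{ji}^{I\cup k})(e^I_{ki}-e_{ki}^{I\cup j})\prec n^{-2}.$$
Since $T^I-T^{I\cup i}=n^{-1/2}(\xi_i^I+U_i^I)$, we obtain
$$\|U_i^I\|_{L^2}\prec1,\qquad\|T^I-T^{I\cup i}\|_{L^2}\prec n^{-1/2}. \tag{8}$$

### B. The influence matrices

Let $M=(e_{ij})$ and $N=(\eta_{ij})$, both with zero diagonal. We claim that
$$\mathbb E\|M\|^4+\mathbb E\|N\|^4\prec n^{3/2}. \tag{9}$$
Indeed,
$$\|M\|^4\le\mathrm{Tr}[(MM^T)^2]=\sum_{i,j,k,l}e_{ij}e_{kj}e_{kl}e_{il}.$$
Terms with a repeated index contribute $O_\prec(n)$ in total. When the indices are distinct, delete from each factor the two indices that do not appear in it. By (5), this changes the term by $O_\prec(n^{-5/2})$. With $J=\{i,j,k,l\}$, the conditional expectation of the new term given $\mathcal T_J$ is
$$\mathrm{Tr}[(K_JK_J^*)^2]\le\|K_J\|_{\rm op}^2\|K_J\|_{\rm HS}^2\prec n^{-3}.$$
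Summing proves (9) for $M$. The same argument applies to $N$, using Assumptions 1–3 directly. The bound on $\hat b$ follows from $|\hat b-b|\le\|N\|/(n-1)$.

### C. Concentration of the interaction variance

The Efron–Stein inequality with (5) gives only $\mathrm{Var}\,W\prec1$. We use (9) to improve this to
$$\mathrm{Var}\,W\prec n^{-1/8}. \tag{10}$$
Let $W^{k}=\frac1n\sum e_{ij}^ke_{ji}^k$, summed over distinct $i,j\ne k$. The second difference
$$d_{ijk}=e_{ij}-e_{ij}^k=e_{ik}-e_{ik}^j$$
is $O_\prec(n^{-1})$ by (5). Expanding the products gives
$$W-W^{k}=\frac2n\sum_{\substack{i\ne j\\ i,j\ne k}}d_{ijk}e_{ji}+O_\prec(n^{-1})\prec n^{-1/2}. \tag{11}$$

Let $W=\sum_BW_B$ be the Hoeffding decomposition, and put
$$\zeta_k=\sum_{B\ni k}\frac{W_B}{|B|}=\int_0^1\prod_{j\ne k}\big(r\,\mathrm{Id}+(1-r)\mathbb E_j\big)(W-\mathbb E_kW)\,dr.$$
Then $\sum_k\zeta_k=W-\mathbb EW$ and $\mathbb E_k\zeta_k=0$. Each operator in the product is a contraction on $L^q$, so (11) gives $\zeta_k\prec n^{-1/2}$.

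Let $Z$ be the matrix with entries $Z_{kj}=\zeta_k-\mathbb E_j\zeta_k$ for $j\ne k$ and zero diagonal. By orthogonality of the $W_B$,
$$\mathbb E\|Z\|_F^2=\sum_{B\ne\emptyset}\frac{|B|-1}{|B|}\,\mathbb E|W_B|^2\le\mathrm{Var}\,W\prec1.$$
By symmetry, $\|Z_{kj}\|_{L^2}\prec n^{-1}$.

Write $\sum^*$ for a sum over distinct $i,j,k$. Since $W^k$ does not depend on $x_k$, (11) gives
$$\mathrm{Var}\,W=\sum_k\mathbb E\zeta_k(W-W^{k})=\frac2n\sum\nolimits^*\mathbb E\,\zeta_k(e_{ik}-e_{ik}^j)e_{ji}+O_\prec(n^{-1/2}).$$
The product $(\mathbb E_j\zeta_k)e_{ik}^j$ does not depend on $x_j$. Thus (3) and (5) imply
$$\mathbb E\zeta_ke_{ik}^je_{ji}=\mathbb EZ_{kj}e_{ik}^je_{ji}=\mathbb EZ_{kj}e_{ji}e_{ik}+O_\prec(n^{-5/2}).$$
Also, with $U=(U_i)$ and $\zeta=(\zeta_k)$,
$$\sum\nolimits^*\zeta_ke_{ik}e_{ji}=\sum_{i\ne k}(U_i-e_{ki})e_{ik}\zeta_k=U\cdot M\zeta+O_\prec(n^{1/2}).$$
Consequently,
$$\mathrm{Var}\,W=\frac2n\,\mathbb E\big[U\cdot M\zeta-\mathrm{Tr}(ZM^2)\big]+O_\prec(n^{-1/2}).$$
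The bracket is at most $\|M\|\,(\|U\|\|\zeta\|+\|Z\|_F\|M\|_F)$ in absolute value. Apply Hölder's inequality, taking $\|U\|$ and $\|Z\|_F$ in $L^2$ and the other factors in $L^4$. By (4), (8) and (9), the expectation is $O_\prec(n^{3/8}n^{1/2})$. This proves (10), and with (7) it proves the bound on $\widetilde W(g)$.

### D. The Gaussian limit

We use the characteristic-function form of Stein's method [18]. Let $F(t)=e^{\mathrm iut}$. By symmetry, (3), (8) and Taylor's formula,
$$\mathbb E\,TF(T)=\sqrt n\,\mathbb E\,\xi_1\big(F(T)-F(T^{\{1\}})\big)=\mathbb EF'(T^{\{1\}})\big(|\xi_1|^2+(n-1)\xi_1e_{21}\big)+O_\prec(n^{-1/2}).$$
By (6) and (8), the term containing $|\xi_1|^2$ equals $v(g)\mathbb EF'(T)+O_\prec(n^{-1/2})$.

In the other term, write $\xi_1=e_{12}+\xi_1^{\{2\}}$. By (8) and symmetry,
$$(n-1)\mathbb EF'(T^{\{1\}})e_{12}e_{21}=\mathbb EF'(T)W+O_\prec(n^{-1/2}).$$
Since $F'(T^{\{1,2\}})\xi_1^{\{2\}}$ does not depend on $x_2$, (3) shows that the remaining part equals
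$$(n-1)\,\mathbb E\Big[\big(F'(T^{\{1\}})-F'(T^{\{1,2\}})\big)\,\mathbb E_1\big(e_{21}\xi_1^{\{2\}}\big)\Big].$$
The first factor has $L^2$ norm $O_\prec(n^{-1/2})$. The second is the operator $K_{\{1,2\}}$ applied to a function bounded by $2\|g\|_\infty$, so its $L^2$ norm is $O_\prec(n^{-1})$. This part is therefore $O_\prec(n^{-1/2})$.

Using (10), we conclude that $\chi(u)=\mathbb Ee^{\mathrm iuT}$ satisfies
$$\chi'(u)=-u\,\mathbb E|T|^2\,\chi(u)+O_\prec(n^{-1/16})$$
for bounded $u$. Integrating from $\chi(0)=1$ gives $\chi(u)=e^{-u^2\mathbb E|T|^2/2}+O_\prec(n^{-1/16})$. Together with (7), this completes the proof. ∎

## Appendix B. Proof of Theorem 2

Put
$$R_\psi(t)=\mathbb E_x\psi(s(x;\mathcal T)-t),\qquad\tilde R(t)=\frac1n\sum_i\psi(S_i+b-t),\qquad G_t=\sqrt n\,(\tilde R(t)-R_\psi(t)).$$
Then $\hat R(t)=\tilde R(t+b-\hat b)$. All translates of $\psi$ and $\psi'$ are admissible.

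*Smoothing error.* On $\Omega$, Fourier inversion gives $\|f\|_\infty+\|f'\|_\infty\le C$ and, for large $n$,
$$\|R_\psi-R\|_\infty\le\int_{|\omega|>\log n}(1+\omega^2/n)^{-cn}d\omega\le n^{-1}. \tag{12}$$
Moreover, $f\ge c/2$ on a neighborhood of $t^\star$ of fixed length. Since $R$ is monotone,
$$|R(t)-\alpha|\ge c\min(|t-t^\star|,1). \tag{13}$$
Theorem 1 gives $\mathrm{Var}\,R_\psi(\bar t)\prec n^{-1}$, and $\mathbb ER_\psi(\bar t)=\alpha$. Hence $\bar t-t^\star=o_p(n^{-2/5})$.

*Uniform consistency.* Let $R_n(t)=\frac1n\sum_i\mathbf 1\{S_i+b>t\}$ and $\bar R(t)=\mathbb E[R(t)\mid\Omega]$. For any deterministic sequence $t_n$, bound $\mathbf 1\{\cdot>t_n\}$ above and below by smooth ramps of width $1/\log n$. Theorem 1 and the bound on $f$ show that $R_n(t_n)$ and $R(t_n)$ both equal $\bar R(t_n)+o_p(1)$.

All three functions are monotone, and $\bar R$ is continuous with limits $1$ and $0$. Using a finite grid of quantiles of $\bar R$, we obtain $\|R_n-R\|_\infty=o_p(1)$. Since $\tilde R-R_\psi=\psi'*(R_n-R)$ and $\int|\psi'|=\int|\kappa|$, it follows that
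$$\|\tilde R-R\|_\infty=o_p(1). \tag{14}$$

*Local expansion.* Theorem 1, applied to translates of $\psi'$, gives $\mathbb E|\partial_tG_t|\prec1$ uniformly in $t$. Therefore
$$\mathbb E\sup_{|t-\bar t|\le r}|G_t-G_{\bar t}|\prec r. \tag{15}$$
Let $t$ be a root of $\hat R(t)=\alpha'$, where $\alpha'=\alpha+o_p(n^{-2/5})$ may be random. Put $t'=t+b-\hat b$. By (13) and (14), $t'-\bar t=o_p(1)$. Next, (12) and (15) with $r=1$ give $R(t')=\alpha+o_p(n^{-2/5})$, so $t'-\bar t=o_p(n^{-2/5})$. Apply (15) once more with $r=n^{-2/5}$, and use $\hat b-b=o_p(n^{-3/5})$. This yields
$$R(t)=\alpha'-\frac{G_{\bar t}}{\sqrt n}+o_p(n^{-1/2}). \tag{16}$$

*Variance estimate.* Take $\alpha'=\alpha$ above. Then
$$\max_i|h_i-\psi'(S_i+b-\bar t)|=o_p(n^{-1/3}),\qquad\hat\eta_{ij}-\eta_{ij}=b-\hat b=o_p(n^{-3/5}).$$
Since $\frac1n\sum|\eta_{ij}\eta_{ji}|\prec1$ and $\frac1n\sum|\eta_{ij}|\prec n^{1/2}$, we get
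$$\hat w=\widetilde W(\psi(\cdot-\bar t))+o_p(1)=w_n+o_p(1).$$
Thus $\hat\sigma=\sigma_n+o_p(1)$.

On $\Omega$, the function $\psi(s-\bar t)$ differs from $\mathbf 1\{s>\bar t\}$ by $O(1/\log n)$ in conditional mean square. As $\psi$ is uniformly bounded and $R(\bar t)=\alpha+o_p(1)$, we have $v(\psi(\cdot-\bar t))\to\alpha(1-\alpha)$.

*Conclusion.* By (16),
$$\frac{\sqrt n\,(R(\hat t)-\alpha)}{\sigma_n}=-z_\delta-\frac{G_{\bar t}}{\sigma_n}+o_p(1).$$
By Theorem 1, the ratios $(\alpha(1-\alpha)+w_n)/\sigma_n^2$ are bounded and have all their limit points $\nu$ in $[0,1]$. Along a subsequence with limit $\nu$, the variable $G_{\bar t}/\sigma_n$ converges in law to $\mathcal N(0,\nu)$. Since $z_\delta>0$, the violation probability converges along it to a number at most $\delta$, with equality when $\nu=1$. If $\liminf w_n\ge0$, every limit point equals $1$. The bound on $\hat t-t^\star$ follows from (13). ∎

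## Appendix C. Proof of Theorem 3

Write $\langle a,a'\rangle=a^THa'$. If $A$ is independent of $x,y$ and $\|\mu\|\le C$, Assumption 5 gives, conditionally on $A$, $\|Ay\|\prec\|A\|_F$ and $x^TAy\prec\|A\|_F$.

For each score we establish
$$\eta_{\mathcal D}(x,y)=-k(x,y)\rho(y)+O_\prec(n^{-1}), \tag{17}$$
where $k\prec n^{-1/2}$ is a positive semidefinite kernel, $\rho\prec1$, and both depend on $\mathcal D$. This implies Assumption 1. The remainder has Hilbert–Schmidt norm $O_\prec(n^{-1})$, so Assumptions 2 and 3 need only be checked for the leading term.

### A. Discriminant analysis

Translate all the data so that $\mu=0$. The Marcinkiewicz–Zygmund inequality, applied to each coordinate, gives $\|\hat\mu_0\|\prec1$. Put $m=|\mathcal D|$ and $\tilde y=y-\hat\mu_0$. Adding $y$ changes $\hat\mu_0$ by $\tilde y/(m+1)$ and replaces $H$ by
$$H-\frac{\beta(y)}nH\tilde y\tilde y^TH,\qquad\beta(y)=\frac{\gamma'}{1+\gamma'\langle\tilde y,\tilde y\rangle/n},\qquad\gamma'=\frac{\gamma_0m}{m+1}. \tag{18}$$
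Both the old and the new matrix lie between $0$ and $I$, so the rank-one update has trace norm and Frobenius norm at most one. With $\tilde x=x-\hat\mu_0$, and with $\beta,\tau$ computed from $\mathcal D$, Assumption 5 gives
$$\langle x,y\rangle\prec\sqrt n,\qquad\langle\tilde x,\tilde y\rangle=\langle x,y\rangle+O_\prec(1),$$
$$\langle\tilde y,\tilde y\rangle=\mathrm{Tr}\,\Sigma H+O_\prec(\sqrt n),\qquad\beta(y)=\beta+O_\prec(n^{-1/2}).$$

*R-QDA.* By (18), adding $y$ changes $\sqrt n\,s(x;\mathcal D)$ by
$$-\frac{2\langle\tilde x,\tilde y\rangle}{m+1}+\frac{\langle\tilde y,\tilde y\rangle}{(m+1)^2}-\frac{\beta(y)}n\Big(\langle\tilde x,\tilde y\rangle-\frac{\langle\tilde y,\tilde y\rangle}{m+1}\Big)^2=-\frac\beta n\langle x,y\rangle^2+O_\prec(n^{-1/2}).$$
Adding any point changes $\beta$ and $\tau$ by at most $C/n$. Choose $b=-n^{-1/2}\mathbb E[\beta\tau]$, evaluated at sample size $n$. The bounded differences inequality gives $\beta\tau=-\sqrt n\,b+O_\prec(n^{-1/2})$ for all $n-4\le m\le n$. Hence
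$$\eta_{\mathcal D}(x,y)=-\beta n^{-3/2}\big(\langle x,y\rangle^2-n\tau\big)+O_\prec(n^{-1}). \tag{19}$$
Adding $z$ to $\mathcal D$ changes $\langle x,y\rangle$ by $O_\prec(1)$, which proves Assumption 2.

Let $Q_x=xx^T-\Sigma$. Then
$$\langle x,y\rangle^2-n\tau=\mathrm{Tr}[HQ_xHQ_y]+\mathrm{Tr}[H\Sigma H(Q_x+Q_y)],$$
and the last term is $O_\prec(\sqrt n)$. Thus (17) holds with $\rho=1$ and $k(x,y)=\beta n^{-3/2}\mathrm{Tr}[HQ_xHQ_y]$. By duality, Assumption 5 gives $\|\mathbb E_xh(x)Q_x\|_F\le C\|h\|_{L^2(P)}$ for every $h$. So $\|k\|_{\rm op}\le Cn^{-3/2}$, which proves Assumption 3.

*R-LDA.* Let $d=\hat\mu_1-\hat\mu_0$, $d'=d-\tilde y/(m+1)$ and $x'=\tilde x-\tilde y/(m+1)$. By (18), the new score is
$$\langle d',x'\rangle-\frac{\beta(y)}n\langle d',\tilde y\rangle\langle\tilde y,x'\rangle.$$
Since $\langle d,\tilde y\rangle=s(y;\mathcal D)\prec1$, expanding gives (17) with $b=0$ and
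$$k(x,y)=\langle x,y\rangle/n,\qquad\rho(y)=1+\beta\big(s(y;\mathcal D)-\mathrm{Tr}[\Sigma H]/n\big).$$
Adding $z$ changes $k$ by $O_\prec(n^{-1})$ and, by (17) itself, changes $\rho$ by $O_\prec(n^{-1/2})$. This proves Assumption 2. For $h,\tilde h$ of unit norm in $L^2(P)$, Hölder's inequality gives
$$|\mathbb E_{x,y}h(x)k(x,y)\rho(y)\tilde h(y)|\le\frac{\|H\|}{n}\,\|\mathbb E_xh(x)x\|\,\|\mathbb E_y\tilde h(y)\rho(y)y\|\le\frac Cn\|\rho\|_{L^4(P)}, \tag{20}$$
which proves Assumption 3.

### B. Logistic regression

We use the standard one-step leave-one-out approximation, as in [19]. Let $X$ have as rows $r_i^T$ the elements of $\mathcal D$ and the negatives of the elements of $\mathcal U$. For independent positive semidefinite $p\times p$ matrices $A_i$, the matrix Rosenthal inequality [20, Theorem A.1] gives
$$\Big\|\,\big\|\textstyle\sum_iA_i\big\|\,\Big\|_{L^q}\le2\big\|\textstyle\sum_i\mathbb EA_i\big\|+C(q+\log p)\,\big\|\max_i\|A_i\|\,\big\|_{L^q}.$$
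With Assumption 5, this yields $\|X\|\prec\sqrt n$.

Put $\theta=\theta_{\mathcal D}$ and $H=n(\nabla^2L_{\mathcal D}(\theta))^{-1}\preceq\gamma_0I$. Let $\rho(y)\in[0,1]$ be the unique solution of
$$\rho=\ell'\big(y^T\theta-\rho\langle y,y\rangle/n\big).$$
It is a Lipschitz function of $y^T\theta$ and $\langle y,y\rangle/n$. At the point $\theta'=\theta-\rho(y)Hy/n$, the first-order terms of $\nabla L_{\mathcal D\cup\{y\}}$ cancel. Since $\ell'''$ is bounded and $\langle r_i,y\rangle/n\prec n^{-1/2}$,
$$\|\nabla L_{\mathcal D\cup\{y\}}(\theta')\|\le C\|X\|\Big(\sum_i\big(\langle r_i,y\rangle/n\big)^4\Big)^{1/2}\prec1.$$
Strong convexity gives $\|\theta_{\mathcal D\cup\{y\}}-\theta'\|\prec n^{-1}$. As $x$ is independent of this vector, (17) holds with $b=0$ and $k(x,y)=\langle x,y\rangle/n$. Assumption 3 follows from (20).

Adding $z$ changes $\theta$ by a vector $\Delta$ with $\|\Delta\|\prec n^{-1/2}$. It changes the Hessian, in Frobenius norm, by at most
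$$C\|X\|^2\|X\Delta\|+\|z\|^2\prec n.$$
So $H$ changes by $O_\prec(1)$ in Frobenius norm. Consequently $k(x,y)$ changes by $O_\prec(n^{-1})$, while $y^T\theta$, $\langle y,y\rangle/n$ and $\rho(y)$ change by $O_\prec(n^{-1/2})$. This proves Assumption 2.

### C. Positivity and dithering

Take $\mathcal D=\mathcal T_{\{1,2\}}$ and $h(x)=g'(s(x;\mathcal D)+2b)$. By Assumption 1 and (17),
$$w(g)=(n-1)\,\mathbb E\big[h(x)\rho(x)\,k(x,y)^2\,h(y)\rho(y)\big]+O_\prec(n^{-1/2}). \tag{21}$$
The pointwise square of a positive semidefinite kernel is positive semidefinite, so the expectation is nonnegative.

Dithering does not change $\eta$, and (21) still applies. It bounds the characteristic function by $e^{-\varepsilon^2\omega^2/2}\le(1+\omega^2/n)^{-\varepsilon^2n/2}$.

It remains to bound $f(t^\star)$ from below. With probability tending to one, the undithered score has variance $V\le C$:

- For R-QDA, $V\le\frac Cn\big(\|H-H_1\|_F^2+\|\hat\mu_0-\mu\|^2+\|\hat\mu_1-\mu\|^2\big)$.
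- For R-LDA, $V\le C\|d\|^2$, and $\|\hat\mu_0-\mu\|^2$ has bounded mean and variance $O(1/n)$.
- For logistic regression, $V\le C\|\theta_{\mathcal T}\|^2\le CL_{\mathcal T}(0)/n$.

By Chebyshev's inequality, at least half of the mass of the undithered score then lies within a distance $C$ of $t^\star$. Hence $f(t^\star)\ge\phi(C/\varepsilon)/(2\varepsilon)$, and Assumption 4 holds. Theorem 2 now gives (1). ∎

## Appendix D. Proof of Theorem 4

In this appendix, inequalities involving the training sample hold with probability tending to one. For Gaussian data we have $\|S\|\le Cn$, and $\|X\|^2\le Cn$ in the logistic case. In particular, $H\succeq cI$ for both discriminant scores. Appendix C gives $V\le C$.

*Linear scores.* These are conditionally Gaussian, so Assumption 4 follows once $V\ge c$. For R-LDA, $d$ is Gaussian with covariance $\Sigma/n$. Anderson's inequality and $p\ge cn$ give $\|d\|\ge c$, hence $V=d^TH\Sigma Hd\ge c$. For logistic regression, $\nabla L_{\mathcal T}(0)$ is Gaussian with covariance $n\Sigma/4$, so its norm is at least $cn$. The Hessian is at most $CnI$ everywhere. Thus $\|\theta_{\mathcal T}\|\ge c$ and $V\ge c$.

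*Smoothness of the R-QDA score.* Let $(S',H')$ be an independent copy of $(S,H)$. The variable $\|\Sigma^{-1/2}(S-S')\Sigma^{-1/2}\|_F^2$ has mean $2(n-1)p(p+1)$. By the Gaussian Poincaré inequality, its variance is $O(n^4)$. Since
$$\gamma_0(S-S')/n=H^{-1}(H'-H)H'^{-1},$$
there is a constant $c_0>0$ such that $\|H-H'\|_F\ge2c_0\sqrt n$. As $H_1$ is fixed, independence gives
$$\mathbb P\big[\|H-H_1\|_F<c_0\sqrt n\big]^2\le\mathbb P\big[\|H-H'\|_F<2c_0\sqrt n\big]\to0.$$

Given $\mathcal T$, the score is a constant plus $\sum_j(\lambda_jZ_j^2+c_jZ_j)$. Here the $Z_j$ are independent standard normals, and the $\lambda_j$ are the eigenvalues of $n^{-1/2}\Sigma^{1/2}(H-H_1)\Sigma^{1/2}$. We have $\lambda_j^2\le C/n$ and, by the previous display, $\sum_j\lambda_j^2\ge c$. Concavity of the logarithm gives
$$|\mathbb E_xe^{\mathrm i\omega s}|\le\prod_j(1+4\lambda_j^2\omega^2)^{-1/4}\le(1+\omega^2/n)^{-cn}.$$
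The cumulant of order $r\ge3$ is at most $C_rV\max_j|\lambda_j|^{r-2}$ in absolute value, which tends to zero. The standardized score therefore converges to a standard normal. By the displayed bound and Fourier inversion, its density converges uniformly. Thus
$$f(t^\star)=\phi(z_\alpha)/\sqrt V+o_p(1). \tag{22}$$
This proves Assumption 4, and Theorems 2 and 3 give (1).

*The two corrections.* The formula for $b$ was proved in Appendix C. For $w_n$, take $\mathcal D$ and $h$ as in (21), with $g=\psi(\cdot-\bar t)$. Put $Y=\langle x,y\rangle/\sqrt n$ and $\Lambda(x,y)=(Y^2-\tau)^2$. By (19),
$$w_n=\mathbb E\big[\beta^2h(x)h(y)\Lambda(x,y)\big]+o(1).$$
For any $\tilde h$ bounded by $C\log n$, the function $y\mapsto\mathbb E_x\tilde h(x)\Lambda(x,y)$ has gradient
$$4n^{-1/2}H\,\mathbb E_x\big[\tilde h(x)Y(Y^2-\tau)\,x\big].$$
Its norm is $O_\prec(n^{-1/2})$, because $\|\mathbb E_xF(x)x\|\le C\|F\|_{L^2(P)}$ for every $F$. By the Gaussian Poincaré inequality, this function has variance $O_\prec(n^{-1})$. Apply this first with $\tilde h=h$, and then with $\tilde h=1$ and the variables exchanged. We obtain
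$$\mathbb E_{x,y}\,h(x)h(y)\Lambda=(\mathbb E_xh)^2\,\mathbb E_{x,y}\Lambda+O_\prec(n^{-1/2}).$$
A direct Gaussian computation gives $\mathbb E_{x,y}\Lambda=2\tau^2+6\,\mathrm{Tr}[(\Sigma H)^4]/n^2$.

The variables $\beta$, $\tau$ and $\mathbb E_xh$ are bounded by $C\log n$. By bounded differences, Theorem 1 and (4), each is within $O_\prec(n^{-1/2})$ in $L^2$ of its mean and of its counterpart for the full sample. The counterpart of $\mathbb E_xh$ is $(\psi'*f)(\bar t)=f(t^\star)+o_p(1)$. Hence
$$w_n=2\beta^2\tau^2f(t^\star)^2+o_p(1),$$
and (22) gives (2). The quantities $\beta,\tau,V$ all lie in $[c,C]$, so $w_n$ and $\sqrt n\,|b|$ are bounded away from zero and infinity.

Finally, if $\hat w$ is replaced by zero, (16) and Theorem 1 give
$$\mathbb P[R(\hat t)>\alpha]=\Phi\Bigg(-z_\delta\sqrt{\frac{\alpha(1-\alpha)}{\alpha(1-\alpha)+w_n}}\Bigg)+o(1),$$
whose lower limit exceeds $\delta$. ∎

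## References

[1] C. Scott and R. Nowak, "A Neyman–Pearson approach to statistical learning," *IEEE Trans. Inf. Theory*, 2005.

[2] X. Tong, Y. Feng, and J. J. Li, "Neyman–Pearson classification algorithms and NP receiver operating characteristics," *Science Advances*, 2018.

[3] A. Zhao, Y. Feng, L. Wang, and X. Tong, "Neyman–Pearson classification under high-dimensional settings," *J. Mach. Learn. Res.*, 2016.

[4] X. Tong, L. Xia, J. Wang, and Y. Feng, "Neyman–Pearson classification: parametrics and sample size requirement," *J. Mach. Learn. Res.*, 2020.

[5] J. Wang, L. Xia, Z. Bao, and X. Tong, "Non-splitting Neyman–Pearson classifiers," *J. Mach. Learn. Res.*, 2024; arXiv:2112.00329.

[6] K. Elkhalil, A. Kammoun, R. Couillet, T. Y. Al-Naffouri, and M.-S. Alouini, "A large dimensional study of regularized discriminant analysis," *IEEE Trans. Signal Process.*, 2020.

[7] A. Bejaoui, K. Elkhalil, A. Kammoun, M.-S. Alouini, and T. Al-Naffouri, "Improved design of quadratic discriminant analysis classifier in imbalanced settings," arXiv:2006.06355, 2020.

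[8] K. Rahnama Rad, W. Zhou, and A. Maleki, "Error bounds in estimating the out-of-sample prediction error using leave-one-out cross validation in high-dimensions," *AISTATS*, 2020.

[9] L. Steinberger and H. Leeb, "Conditional predictive inference for stable algorithms," *Ann. Statist.*, 2023.

[10] R. Liang and R. F. Barber, "Algorithmic stability implies training-conditional coverage for distribution-free prediction methods," *Ann. Statist.*, 2025.

[11] P. Bayle, A. Bayle, L. Janson, and L. Mackey, "Cross-validation confidence intervals for test error," *NeurIPS*, 2020.

[12] M. Austern and W. Zhou, "Asymptotics of cross-validation," arXiv:2001.11111, 2020.

[13] S. Bates, T. Hastie, and R. Tibshirani, "Cross-validation: what does it estimate and how well does it do it?" *J. Amer. Statist. Assoc.*, 2024.

[14] P. de Jong, "A central limit theorem for generalized quadratic forms," *Probab. Theory Related Fields*, 1987.

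[15] S. Chatterjee, "Fluctuations of eigenvalues and second order Poincaré inequalities," *Probab. Theory Related Fields*, 2009.

[16] P. C. Bellec and C.-H. Zhang, "Second-order Stein: SURE for SURE and other applications in high-dimensional inference," *Ann. Statist.*, 2021.

[17] D. N. Politis and J. P. Romano, "Multivariate density estimation with general flat-top kernels of infinite order," *J. Multivariate Anal.*, 1999.

[18] A. N. Tikhomirov, "On the convergence rate in the central limit theorem for weakly dependent random variables," *Theory Probab. Appl.*, 1980.

[19] N. El Karoui, "On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators," *Probab. Theory Related Fields*, 2018.

[20] R. Y. Chen, A. Gittens, and J. A. Tropp, "The masked sample covariance estimator: an analysis using matrix concentration inequalities," *Information and Inference*, 2012.
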